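\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Bellman Recursion Without Restarts\\ Polynomially Simulates Resolution on $k$-SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Some algorithms that enforce the Bellman equation along their own trajectories learn much less from failure than resolution-based SAT solvers. We ask whether such a gap is unavoidable. We study the depth-first Bellman recursion on partial assignments, with a value function represented by clauses. This algorithm never restarts and never calls a state twice. We prove that every resolution refutation of size $L$ of a $k$-CNF formula can be converted into a run of size $L^{k^{O(1)}}$, on the same formula and the same variables. Consequently, pool resolution and regWRTI, the standard proof systems for clause learning without restarts, polynomially simulate general resolution on $k$-CNF formulas for every fixed $k$. For polylogarithmic $k$ the simulation is quasi-polynomial. This answers a question of Buss, Hoffmann and Johannsen (2008) for all formulas of bounded width, including 3-SAT. The proof continues attempts that have already failed and reuses each of them for many goals.
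\end{abstract}

\section{Introduction}

A general-purpose problem solver spends most of its time on attempts that fail. Its efficiency depends on how much each failure teaches it about the attempts it has not yet made.

Reinforcement Learning (RL) and SAT solving offer two mechanisms for this. In RL, a failure lowers the value of a state, and the Bellman equation passes the information to the preceding state. In SAT solving, a failure produces a new clause by resolution. Pinon, Jungers and Delvenne \cite{pinon} compared the two. They proved exponential lower bounds for algorithms that eliminate hypothesis value functions through the Bellman equation, including a form of Hindsight Experience Replay \cite{her}. A resolution-based solver is not affected by their construction. They suggested that the limitation applies broadly to algorithms that enforce the Bellman equation on sampled states.

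Their lower bounds assume a particular prior, which determines how a Bellman update generalizes. It is natural to ask what remains of the barrier when an update generalizes to all states that fail for the same reason. A single update is then a resolution inference. What remains specific to the Bellman recursion is the \emph{order} of the updates: it assigns a variable, finishes with one value, finishes with the other, and does not come back. A resolution proof may instead alternate between the two values of every variable many times.

Whether this order costs anything is a well-known question in proof complexity, where it appears as the question of whether clause learning needs restarts. We prove that on $k$-SAT it costs only a polynomial.

The construction rests on the following principle. Once an attempt has falsified a clause, the algorithm can end it whenever it likes, so its remaining decisions are free for other uses. A logarithmic number of short clauses on disjoint variables provides enough failed attempts to replay an entire proof. A formula of bounded width either contains such clauses or is simplified by assigning a few variables.

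\paragraph{Related work}
Generalizing a Bellman update through an explanation goes back to Dietterich and Flann \cite{df}. Beame, Kautz and Sabharwal \cite{bks} initiated the comparison of clause learning with resolution. With restarts, clause learning polynomially simulates resolution \cite{pd,aft}. To describe clause learning without restarts, Van Gelder \cite{vg} introduced pool resolution, and Buss, Hoffmann and Johannsen \cite{bhj} introduced the systems regWRTI and regWRTL. The latter paper leaves open whether these systems polynomially simulate resolution.

Two kinds of positive results were known. First, a simulation is possible after the formula has been extended with new variables and clauses \cite{bks,hbpv,bhj,bs}. From these works we take the idea of branching on spare variables in place of restarting. Our task is to obtain the same effect when the formula has no spare variable. Second, particular families proposed as counterexamples turned out to have short refutations without restarts \cite{bbj,bk}. Buss and Thapen \cite{bt} proposed a further candidate. Separations for solvers with prescribed heuristics were proved by Li et al.\ \cite{li}.

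\paragraph{Contributions}
\begin{itemize}
\item We prove that the Bellman recursion simulates resolution on $k$-CNF formulas with an exponent polynomial in $k$. Hence pool resolution, regWRTI, regWRTL and resolution are polynomially equivalent on formulas of bounded width.
\item We prove the same simulation for formulas with wide clauses, provided that they contain enough disjoint short clauses.
\end{itemize}

\paragraph{Outline}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:bounded} presents the algorithm and the main theorem. Section~\ref{sec:disjoint} presents the replay method and the result for wide clauses, and Section~\ref{sec:disc} discusses the results. Complete proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

Logarithms are in base $2$, and $k\geq2$ is an integer. A \emph{clause} is a set of literals with no complementary pair, read as a disjunction. Its \emph{width} is its number of literals. A clause is \emph{short} if its width is between $1$ and $k$. Clauses are \emph{disjoint} if no two of them share a variable. A \emph{formula} is a set of clauses over a given set of variables. Its width is the largest width of its clauses, and it is a \emph{$k$-CNF} if its width is at most $k$.

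A \emph{state} $\rho$ is a partial assignment, and $\rho[x\gets b]$ extends it by $x=b$. A state \emph{satisfies} a clause if it makes one of its literals true, and \emph{falsifies} it if it makes all of them false. We write $\overline\rho$ for the clause of all literals that $\rho$ makes false. The restriction $F|\rho$ is the formula over the unassigned variables obtained by deleting satisfied clauses and false literals.

The \emph{resolvent} of $A\lor x$ and $B\lor\neg x$ on $x$ is $A\lor B$, provided that this is a clause. A \emph{resolution refutation} of $F$ derives the empty clause from $F$ by such inferences, with no restriction on their order.

The optimal value $v^*(\rho)$ is $1$ if $\rho$ extends to a solution of $F$, and $0$ otherwise. For every unassigned variable $x$, it satisfies the Bellman equation
\begin{equation}\label{eq:bellman}
v^*(\rho)=\max\{v^*(\rho[x\gets0]),\,v^*(\rho[x\gets1])\}.
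\end{equation}

\section{Simulation on Formulas of Bounded Width}\label{sec:bounded}

\subsection{The Algorithm}

\begin{definition}
A set of clauses $\Gamma$ defines the \emph{value function} $v_\Gamma$, with $v_\Gamma(\rho)=0$ if $\rho$ falsifies a clause of $\Gamma$, and $v_\Gamma(\rho)=1$ otherwise.
\end{definition}

If $F$ implies every clause of $\Gamma$, then $v_\Gamma\geq v^*$. Suppose that $v_\Gamma$ equals $1$ at $\rho$ and $0$ at both successors in Equation~\ref{eq:bellman}. The two falsified clauses then have a resolvent on $x$. Storing it corrects the value of $\rho$, and of every other state that falsifies this resolvent.

Algorithm~\ref{alg:bellman} evaluates Equation~\ref{eq:bellman} recursively, and these one-step updates are its only way of learning. A call at $\rho$ returns a clause falsified by $\rho$, which certifies that $v^*(\rho)=0$.

\begin{algorithm}[t]
\caption{Bellman recursion with a value function represented by clauses.}
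\label{alg:bellman}
\textbf{Input:} a formula $F$. Set $\Gamma\gets F$ and call \textsc{Evaluate} once, on the empty state.
\begin{algorithmic}
\Function{Evaluate}{$\rho$}
  \If{$\rho$ is a complete assignment that satisfies $F$}
    \State \textbf{output} $\rho$ and halt
  \EndIf
  \State choose to \emph{stop} or to \emph{branch}; stopping requires $v_\Gamma(\rho)=0$
  \If{stopping}
    \State \Return a clause of $\Gamma$ falsified by $\rho$
  \EndIf
  \State choose an unassigned variable $x$ and $b\in\{0,1\}$
  \State $D_b\gets$ \Call{Evaluate}{$\rho[x\gets b]$}
  \State $D_{1-b}\gets$ \Call{Evaluate}{$\rho[x\gets 1-b]$}
  \State $D\gets(D_0\setminus\{x\})\cup(D_1\setminus\{\neg x\})$
  \If{both calls stopped, $x\in D_0$ and $\neg x\in D_1$}
    \State $\Gamma\gets\Gamma\cup\{D\}$
  \EndIf
  \State \Return $D$
\EndFunction
\end{algorithmic}
\end{algorithm}

A \emph{run} is an execution with all the choices specified, and its \emph{size} is its number of calls. As usual when comparing a search procedure with resolution \cite{bks,pd}, we ask how small a run can be.

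\subsection{The Simulation}

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that the following holds for all $k,L\geq2$. Let $F$ be a $k$-CNF with at most $L$ clauses and a resolution refutation with at most $L$ inferences. Then Algorithm~\ref{alg:bellman} has a run on $F$ of size at most $L^{k^c}$ that branches only on variables occurring in $F$. This run can be computed from the refutation in time polynomial in $L^{k^c}$.
\end{theorem}

\begin{corollary}\label{cor:systems}
For every fixed $k$, pool resolution, regWRTI and regWRTL are polynomially equivalent to resolution on $k$-CNF formulas. On formulas of width $(\log L)^{O(1)}$, they simulate resolution refutations of size $L$ in size $2^{(\log L)^{O(1)}}$.
\end{corollary}

The proofs are in Appendices~\ref{app:proofs} and~\ref{app:systems}. The theorem is reduced to Theorem~\ref{thm:disjoint} below by considering a maximal family of disjoint clauses. If the family is large, that theorem applies. If it is small, we branch on all its variables, which lowers the width of the formula.

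\paragraph{Interpretation of Theorem~\ref{thm:main}}
With restarts, the simulation is immediate: for each inference, start from the empty state, falsify the conclusion, and make one update. Algorithm~\ref{alg:bellman} cannot do this. Its first variable changes value only once and cannot be resolved on until the end of the run. Theorem~\ref{thm:main} shows that, for fixed $k$, this restriction never causes a superpolynomial loss.

The theorem also applies to wrong decisions on satisfiable instances. If $v^*(\rho)=0$, it can be used on any unsatisfiable subformula of $F|\rho$. In an aggregated instance in the sense of \cite{pinon}, one failed sub-problem is enough, and the bound does not depend on the number of sub-problems.

There is no conflict with the lower bounds of \cite{pinon}, which use a different form of generalization and a fixed variable order. The freedom to choose variables is necessary here. With a fixed order, Algorithm~\ref{alg:bellman} is simulated by regular resolution, which is exponentially weaker than resolution even for bounded width \cite{urq}.

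\section{Simulation on Formulas with Disjoint Short Clauses}\label{sec:disjoint}

\subsection{The Method: Replay in Hindsight}

We first describe the sequences of updates that fit into one depth-first traversal.

\begin{definition}
A set of clauses \emph{covers} $C$ if it contains a subset of $C$. A \emph{step} is a pair $(C,x)$, with a clause $C$ as its \emph{conclusion} and a variable $x$ not occurring in $C$ as its \emph{pivot}. The step is \emph{valid} for $\Gamma$ if $\Gamma$ covers $C\lor x$ and $C\lor\neg x$.

A list of steps is processed from $\Gamma$ in order, adding the conclusion of each valid step and skipping the other steps. It \emph{derives} $D$ from $\Gamma$ if the final set covers $D$. It \emph{refutes} $\Gamma$ if it derives the empty clause.
\end{definition}

A resolution refutation is a refuting list, with one step per inference. Since invalid steps are skipped, the same list can serve several formulas.

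\begin{definition}\label{def:sweep}
Fix a set of variables $V$. A list is a \emph{sweep from $\rho$ with room $s$} in each of the following cases:
\begin{enumerate}
\item It is empty.
\item It is a single step $(C,x)$, where $\rho$ does not satisfy $C$ or assign $x$, and at least $s$ variables of $V\setminus\{x\}$ are both unassigned and absent from $C$.
\item For some unassigned $y$ and some $b$, it is a sweep from $\rho[y\gets b]$ followed by a sweep from $\rho[y\gets1-b]$, both with room $s$.
\end{enumerate}
When they are not mentioned, $\rho$ is empty and $s=0$.
\end{definition}

Algorithm~\ref{alg:bellman} can perform any sweep from a state of value $0$, since it may stop on every branch that the sweep does not use. A refutation with $L$ steps is trivially a concatenation of $L$ sweeps. The next lemma reduces the number of sweeps exponentially.

\begin{lemma}[Replay]\label{lem:replay}
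Let $H$ be a set of at most $2^\lambda$ clauses of width at most $w$ over $V$, with $\lambda$ an integer. Let $Q_1,\dots,Q_t\in H$ be disjoint short clauses, with $t\geq1$. Let $X$ be their set of variables and $N=|X|$. Assume that $|V|>2w+3N+\lambda+s$.

Let $T$ be a concatenation of $2^t$ sweeps over $V\setminus X$ with room $s+N$, having at most $S$ steps, where $S\geq2^\lambda$. Then there is a concatenation $T'$ of $N(N+1)$ sweeps over $V$ with room $s$, having at most $4^NS$ steps, with the following property.

If $\{Q_1,\dots,Q_t\}\subseteq G\subseteq H$ and $T$ refutes $G|\gamma$ for every $\gamma\in\{0,1\}^X$, then $T'$ refutes $G$.
\end{lemma}

For example, take the clauses $x_1\lor x_2$ and $x_3\lor x_4$, and the goal of refuting $G|\gamma$ for $\gamma=1010$. Given $x_2=x_4=0$, both $x_1$ and $x_3$ are forced, so they can be resolved out of the formula. The remaining work does not mention them. It can therefore be spread over the four states
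\[
0000,\qquad 0010,\qquad 1000,\qquad 1010,
\]
of which the first three have already failed. One traversal does the work of four. The same failed states also serve other goals, such as $1001$, much as hindsight replay reuses one trajectory for several goals. Each completed goal then forces variables for the goals with one more $1$.

\subsection{The Simulation}

\begin{theorem}\label{thm:disjoint}
There is an absolute constant $a$ such that the following holds for all $k,L\geq2$. Let $F$ be a formula of width at most $w$ over $n$ variables. Assume the following:
\begin{enumerate}
\item $F$ has at most $L$ clauses and is refuted by a list of at most $L$ steps.
\item $F$ contains at least $k^a(w+\log L)$ disjoint short clauses.
\end{enumerate}
Then Algorithm~\ref{alg:bellman} has a run on $F$ of size at most $nL^{k^a}$.
\end{theorem}

We outline the proof, which is given in Appendix~\ref{app:proofs}. Iterating Lemma~\ref{lem:replay} brings the number of sweeps down to $k^{O(1)}$, independently of $L$. To join these into one sweep, we need only $O(\log k)$ spare variables. We obtain them by Davis--Putnam elimination \cite{dp}. Each elimination raises the proof size to a constant power, so this many eliminations are affordable. The clauses that they produce are learned beforehand, in attempts that falsify other short clauses.

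\paragraph{Discussion of Assumptions in Theorem~\ref{thm:disjoint}}
Assumption (1) places no restriction on the width, depth or structure of the refutation. In assumption (2), the short clauses need only be disjoint from each other. Their variables may occur throughout the formula and throughout the refutation.

\section{Discussion}\label{sec:disc}

\paragraph{Summary}
A single depth-first evaluation of the Bellman equation, learning only from one-step updates, is polynomially as strong as resolution on formulas of bounded width. The same follows for pool resolution, regWRTI and regWRTL, without any change to the formula.

\paragraph{Limitations}
The run is built from a given refutation. The theorem does not provide a policy that finds short runs, and automating resolution is NP-hard in general \cite{am}. The exponent is very large, and we have not tried to optimize it.

The run also branches in states whose value is already $0$, on variables that need not occur in the returned clauses. The three systems of Corollary~\ref{cor:systems} allow this. Our result does not cover solvers that must backtrack at the first conflict, or systems that require every pivot to occur in both premises. We also claim no polynomial simulation for arbitrary formulas of unbounded width.

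\paragraph{Conclusion}
On $k$-SAT, neither the locality of Bellman updates nor their depth-first order is enough to create a superpolynomial barrier relative to resolution. Such a barrier must use a further restriction, for instance on how the algorithm generalizes, how it chooses its actions, or whether it continues an attempt after failure.

\appendix

\section{Proofs of the Main Theorems}\label{app:proofs}

\subsection{Lists and Sweeps}

We use throughout that derivation is monotone. A list still derives $D$ if we insert further steps, or if we replace the initial set by one that covers all its clauses. For a list $T$ and a clause $B$ on other variables, $T\lor B$ denotes the list obtained by adding $B$ to every conclusion.

\begin{lemma}\label{lem:basic}\leavevmode
\begin{enumerate}
\item[(a)] If $T$ refutes $G$, and the variables of $B$ occur in neither, then $T\lor B$ derives $B$ from $\{C\lor B: C\in G\}$.
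\item[(b)] Let $T$ refute $G$ and let $X$ be a set of variables. Delete the steps with pivot in $X$, and delete the literals on $X$ from the other steps. The resulting list refutes $G|\gamma$ for every $\gamma\in\{0,1\}^X$. For a given $\gamma$, we may also drop the steps whose original conclusion is satisfied by $\gamma$.
\item[(c)] Let $\Sigma$ be a sweep with room $s+N$ over the variables that $\rho$ leaves unassigned. Replace each step $(C,x)$ by at most $2^N$ steps of the form $(C\lor B,x)$, where each $B$ is falsified by $\rho$. The result is a sweep from $\rho$ with room $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Adding $B$ to all clauses preserves inclusions, and hence validity.

(b) We show by induction that, for each clause $C$ obtained and not satisfied by $\gamma$, the restriction $C|\gamma$ is covered. This is clear for $C\in G$. Let $(C,x)$ be valid because of earlier clauses $D_0\subseteq C\lor x$ and $D_1\subseteq C\lor\neg x$. If $x\in X$, then $D_{\gamma(x)}$ is not satisfied by $\gamma$, and its restriction is contained in $C|\gamma$. If $x\notin X$, then neither $D_0$ nor $D_1$ is satisfied, and the step $(C|\gamma,x)$ is valid.

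(c) Keep the branchings of $\Sigma$. At each single step, branch further on $N$ of the unassigned variables that are absent from the step, and give each copy its own assignment of them.
\end{proof}

\begin{lemma}\label{lem:execute}
Suppose that Algorithm~\ref{alg:bellman}, on $n$ variables, makes a call at $\rho$ with $v_\Gamma(\rho)=0$. Let $\Sigma$ be a sweep from $\rho$. This call can be completed with at most $2n|\Sigma|+1$ calls in total, so that afterwards $\Gamma$ covers every clause that $\Sigma$ derives from the initial $\Gamma$.
\end{lemma}

\begin{proof}
Every extension of $\rho$ has value $0$, so stopping is always allowed. Follow the branchings of Definition~\ref{def:sweep}, and stop at every empty list and every invalid step.

At a valid step $(C,x)$, branch on the unassigned variables of $C$, stopping on each branch that satisfies a literal of $C$. At the state that falsifies $C$, branch on $x$. Stop in the two successors with clauses $D_0\subseteq C\lor x$ and $D_1\subseteq C\lor\neg x$ of $\Gamma$. If both contain the variable $x$, the algorithm stores a subset of $C$. Otherwise one of them is already a subset of $C$.

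Every branching call lies on the path to some step, so there are at most $n|\Sigma|$ branching calls.
\end{proof}

\begin{lemma}\label{lem:batch}
Consider $M\geq1$ steps with the same pivot $x$ and conclusions of width at most $w$. Suppose that $\rho$ satisfies none of the conclusions, does not assign $x$, and leaves more than $2w+\lceil\log M\rceil+s$ variables unassigned. Then the steps can be ordered into a sweep from $\rho$ with room $s$.
\end{lemma}

\begin{proof}
The case $M=1$ is immediate. If $M\geq2$, there are more than $2w$ unassigned variables other than $x$. One of them, $y$, occurs in at most $M/2$ conclusions. Split the steps into two groups of size at most $\lceil M/2\rceil$, putting all conclusions that contain $y$ in the first and all that contain $\neg y$ in the second. Apply induction from $\rho[y\gets0]$ and $\rho[y\gets1]$, respectively.
\end{proof}

\subsection{The Replay Lemma}

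\begin{proof}[Proof of Lemma~\ref{lem:replay}]
After renaming literals, assume that $Q_1,\dots,Q_t$ contain only positive literals. List their variables clause by clause as $x_1,\dots,x_N$. For $\gamma\in\{0,1\}^X$, let
\[
B_\gamma=\bigvee_{i:\ \gamma(x_i)=0}x_i .
\]
The \emph{weight} of $\gamma$ is its number of ones. Call $\gamma$ a \emph{goal} if it satisfies all of $Q_1,\dots,Q_t$. If $\gamma$ is not a goal, then $B_\gamma$ contains some $Q_j$ and is covered from the start.

The list $T'$ has $N$ rounds, and its definition does not depend on $G$. For any $G$ as in the statement, we prove that after round $h$ the clause $B_\gamma$ is covered for every $\gamma$ of weight at most $h$. This holds for $h=0$. For $h=N$ it proves the refutation property, since the assignment of weight $N$ gives the empty clause. Round $h$ consists of $N$ preparation sweeps and one replay sweep.

\emph{Preparation.} For $A\in H$, let $A_i=A\setminus\{\neg x_1,\dots,\neg x_i\}$. The $i$th preparation sweep contains the step
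\[
(B_\gamma\lor A_i,\ x_i)
\]
for each goal $\gamma$ of weight $h$ and each $A\in H$ that contains $\neg x_i$ and is not satisfied by $\gamma$. The negative literals of $A$ on $X$ are on variables that $\gamma$ sets to $1$. Thus $B_\gamma\lor A_i$ is a clause, and $x_i$ does not occur in it. There are at most $2^{N+\lambda}$ such steps, of width at most $w+N$. Lemma~\ref{lem:batch} orders them into a sweep with room $s$.

Fix a goal $\gamma$ of weight $h$ and a clause $A\in G$ not satisfied by $\gamma$. We claim that $B_\gamma\lor A_i$ is covered after the $i$th preparation sweep. For $i=0$ it contains $A$. If $\neg x_i\notin A$, then $A_i=A_{i-1}$. Otherwise the step above is valid, for two reasons:
\begin{itemize}
\item $B_\gamma\lor A_i\lor\neg x_i$ equals $B_\gamma\lor A_{i-1}$.
\item $B_\gamma\lor A_i\lor x_i$ contains $B_{\gamma'}$, where $\gamma'$ is $\gamma$ with $x_i$ changed to $0$, and $\gamma'$ has weight $h-1$.
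\end{itemize}
The positive literals of $A$ on $X$ belong to $B_\gamma$. Hence, after the preparation,
\begin{equation}\label{eq:prepared}
B_\gamma\lor C\ \text{ is covered for every } C\in G|\gamma .
\end{equation}

\emph{Replay.} Index the sweeps of $T$ as $\Sigma_e$, with $e\in\{0,1\}^t$ in lexicographic order. For a goal $\gamma$, obtain $\gamma^e$ by setting to $0$ the variables of every $Q_j$ with $e_j=0$. Since $\gamma$ has a one in each $Q_j$, we have three properties:
\begin{enumerate}
\item $\gamma^e$ falsifies $B_\gamma$.
\item $\gamma^e$ determines $e$, because it satisfies $Q_j$ exactly when $e_j=1$.
\item For fixed $\gamma$, the map $e\mapsto\gamma^e$ is increasing for the lexicographic orders.
\end{enumerate}

Given $\delta\in\{0,1\}^X$, let $e$ record which $Q_j$ it satisfies. In $\Sigma_e$, replace each step $(C,x)$ by the steps $(C\lor B_\gamma,x)$, for all goals $\gamma$ of weight $h$ with $\gamma^e=\delta$. By property (1) and Lemma~\ref{lem:basic}(c), this is a sweep from $\delta$ with room $s$. Concatenate these sweeps in lexicographic order of $\delta$. Branching on $x_1,\dots,x_N$ shows that the result is a single sweep with room $s$.

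By properties (2) and (3), this sweep contains $T\lor B_\gamma$ as a sublist, for every goal $\gamma$ of weight $h$. By \eqref{eq:prepared} and Lemma~\ref{lem:basic}(a), it derives $B_\gamma$. This completes the induction.

Each goal belongs to one round, where it contributes at most $N2^\lambda$ preparation steps and $S$ replay steps. The total is at most $2^N(N+1)S\leq4^NS$.
\end{proof}

\subsection{A Number of Sweeps Independent of the Proof Size}

To apply Lemma~\ref{lem:replay}, the initial refutation must have some room. We obtain it by stopping the width reduction argument of \cite{cei,bw} early.

\begin{lemma}\label{lem:width}
Let $G$ be a formula over $n$ variables with at most $L$ clauses, each of width at most $n/2$, refuted by at most $L$ steps. Let $h,s\geq0$ be integers with $(4/3)^h>L$. Then $G$ is refuted by at most $2L\binom{s+h}{h}$ steps whose conclusions have width at most $\max\{n-s,\ n/2+h\}$.
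\end{lemma}

\begin{proof}
Keep $n$ and $L$ fixed, and call a step \emph{fat} if its conclusion has width greater than $n/2$. We prove a stronger claim by induction on $h+s$. Suppose that $G$ is over $n'\leq n$ variables, and replace the condition $(4/3)^h>L$ by the condition that fewer than $(4/3)^h$ steps are fat. Then $2L\binom{s+h}{h}-L$ steps of width at most $\max\{n'-s,\ n/2+h\}$ suffice.

If $s=0$ or no step is fat, the given list works. Otherwise $h\geq1$, and some literal occurs in at least a quarter of the fat conclusions. After renaming, it is a positive literal $y$. By Lemma~\ref{lem:basic}(b), the claim applies to $G|(y=1)$ with parameters $(h-1,s)$ and to $G|(y=0)$ with parameters $(h,s-1)$. Both formulas are over $n'-1$ variables. Let $T_1$ and $T_0$ be the respective lists.

The list $T_1\lor\neg y$ derives $\neg y$ from $G$. Follow it by the steps $(A,y)$ for all clauses $A\lor y$ of $G$ that contain $y$. All clauses of $G|(y=0)$ are now covered, and $T_0$ completes the refutation. Each of the three parts obeys the width bound. The middle part has at most $L$ steps, so the size bound follows from Pascal's identity.
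\end{proof}

From now on, $r$ is the least power of two with $r\geq\max\{32,4\log k\}$. Then $r<20k$ and $2^r\leq k^{32}$. For $u\geq r$, both $k^2$ and $8u^2$ are at most $2^{u/2}$, so
\begin{equation}\label{eq:halving}
2ku(2ku+1)\leq8k^2u^2\leq2^u .
\end{equation}

\begin{proposition}\label{prop:few}
Let $\lambda\geq1$ be an integer. Suppose that $G$ has width at most $w$, has at most $2^\lambda$ clauses, and is refuted by at most $2^\lambda$ steps. Suppose also that it contains $2w+440k^2\lambda$ disjoint short clauses. Then $G$ is refuted by a concatenation of $2^r$ sweeps with at most $2^{200k^2\lambda}$ steps.
\end{proposition}

\begin{proof}
Let $t_0$ be a power of two with $20k\lambda\leq t_0\leq40k\lambda$. Put $t_i=t_0/2^i$, and define $q$ by $t_q=r$. The number of variables satisfies
\[
n\geq2w+440k^2\lambda\geq2w+11kt_0 .
\]
Among the disjoint short clauses, choose separate groups of sizes $t_0,\dots,t_{q-1}$. Let $X_i$ be the set of variables of group $i$. Put $Y_i=X_i\cup\dots\cup X_{q-1}$ and $Y_q=\emptyset$. Then $|Y_0|\leq2kt_0$.

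For $0\leq i\leq q$, we construct a list $T_i$ over the variables outside $Y_i$ such that:
\begin{itemize}
\item $T_i$ refutes $G|\gamma$ for every $\gamma\in\{0,1\}^{Y_i}$;
\item $T_i$ is a concatenation of $2^{t_i}$ sweeps with room $|Y_i|$;
\item $T_i$ has at most $4^{|Y_0|-|Y_i|}\,2^{t_0}$ steps.
\end{itemize}

For $i=0$, apply Lemma~\ref{lem:width} with $h=3\lambda$ and $s=5kt_0$. Since $n/2+h\leq n-s$, each resulting conclusion omits at least $s$ variables. With $\theta=1/(20k)$, the binomial theorem gives
\[
\binom{s+h}{h}\leq\theta^{-h}(1-\theta)^{-s}\leq(20k)^{3\lambda}\,4^{\theta s}\leq2^{9k\lambda+t_0/2}.
\]
The number of steps is therefore at most $2^{\lambda+1+9k\lambda+t_0/2}\leq2^{t_0}$. Obtain $T_0$ by applying Lemma~\ref{lem:basic}(b) with $X=Y_0$. Each step is a sweep by itself, with room at least $s-|Y_0|-1\geq|Y_0|$. Pad the list with empty sweeps.

To pass from $T_i$ to $T_{i+1}$, apply Lemma~\ref{lem:replay} to group $i$. Take $V$ to be the variables outside $Y_{i+1}$, and take the resulting room to be $|Y_{i+1}|$. Let $H$ consist of the clauses of $G$ with their literals on $Y_{i+1}$ deleted. Every restriction of $G$ by an assignment of $Y_{i+1}$ is a subset of $H$ that contains group $i$. The condition on the number of variables holds because
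\[
|V|\geq2w+9kt_0>2w+3|X_i|+\lambda+|Y_{i+1}| .
\]
Since $|X_i|\leq2kt_{i+1}$, Equation~\ref{eq:halving} bounds the new number of sweeps by $2^{t_{i+1}}$.

Finally, $T_q$ refutes $G$ and has at most $2^{4kt_0+t_0}\leq2^{200k^2\lambda}$ steps.
\end{proof}

\subsection{From Sweeps to a Single Run}

\emph{Eliminating} $z$ from $F$ produces a formula $F^z$ over the other variables. It consists of the clauses of $F$ in which $z$ does not occur, together with all resolvents on $z$ of clauses of $F$. We include a proof of the following standard fact.

\begin{lemma}\label{lem:elim}
Let $L\geq2$. Suppose that $F$ has width at most $w$, has at most $L$ clauses, and is refuted by at most $L$ steps. Then $F^z$ has width at most $2w$, has at most $L^3$ clauses, and is refuted by at most $L^3$ steps.
\end{lemma}

\begin{proof}
Only the last claim needs an argument. Let $A\lor\neg z$ be a clause of $F$ containing $\neg z$, and let $\alpha$ be the smallest state that falsifies $A$ and sets $z=0$. By Lemma~\ref{lem:basic}(b), some list $T$ of at most $L$ steps refutes $F|\alpha$.

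Let $E\in F$ be not satisfied by $\alpha$. If $z$ does not occur in $E$, then $(E|\alpha)\lor A$ contains $E\in F^z$. Otherwise $z\in E$, and $(E|\alpha)\lor A$ is the resolvent of $E$ and $A\lor\neg z$. By Lemma~\ref{lem:basic}(a), the list $T\lor A$ derives $A$ from $F^z$.

After doing this for every such $A$, all clauses of $F|(z=1)$ are covered. Append a refutation of that formula. The total is at most $L^2+L\leq L^3$ steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:disjoint}]
Put
\[
j=r+2,\qquad W=2^jw,\qquad\lambda=3^j\lceil\log L\rceil,\qquad R=kj(\lambda+1).
\]
Since $2^r\leq k^{32}$, we have $W\leq k^{O(1)}w$ and $\lambda,R\leq k^{O(1)}\log L$. For $a$ large enough, the disjoint short clauses of $F$ provide four separate families:
\begin{itemize}
\item one clause, which after renaming literals is $x_1\lor\dots\lor x_m$;
\item $r$ clauses, from each of which we take one variable to form a set $U$;
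\item $2W+R$ \emph{auxiliary} clauses;
\item $2W+440k^2\lambda$ \emph{main} clauses.
\end{itemize}

Let $Z_i=U\cup\{x_i,x_{i+1}\}$ for $1\leq i<m$, and let $Z_m=U\cup\{x_m\}$. Obtain $G_i$ from $F$ by eliminating the variables of $Z_i$ one at a time. List all the formulas in these $m$ elimination sequences as $F_0=F,F_1,\dots,F_J$, with $J\leq kj$. Each formula after $F_0$ arises from an earlier one by a single elimination. By Lemma~\ref{lem:elim}, each has width at most $W$, has at most $2^\lambda$ clauses, and is refuted by at most $2^\lambda$ steps. Each contains all the main clauses.

To \emph{open} a clause on unassigned variables, the algorithm branches on its literals in order. It tries the falsifying value first, and proceeds to the next literal only on that branch. This produces at most $k+1$ leaves for a short clause. The first leaf visited falsifies the clause.

\emph{Phase 1: learning the eliminated formulas.}
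Consider a call at a state $\rho$ that assigns only variables of auxiliary clauses. Call a clause of some $F_p$ \emph{pending} if it is neither satisfied by $\rho$ nor covered by the current $\Gamma$. If no clause is pending, go to Phase 2.

Otherwise, let $p$ be the least index for which $F_p$ has a pending clause. Then $p\geq1$, and $F_p=F_{p'}^z$ for some $p'<p$ and some variable $z$ that $\rho$ does not assign. A pending clause $D\in F_p$ is not in $F_{p'}$, so it is a resolvent on $z$ of two clauses of $F_{p'}$. These are not satisfied by $\rho$, so they are covered by the minimality of $p$. Thus the step $(D,z)$ is valid.

Take $2W$ auxiliary clauses that have not been opened on the current path. Each pending clause shares variables with at most $W$ of them. Hence one of them, $Q$, is disjoint from at least half of the pending clauses of $F_p$. Open $Q$. The first leaf has value $0$ and satisfies none of the pending clauses disjoint from $Q$. The main clauses provide more than $2W+\lambda$ unassigned variables. By Lemma~\ref{lem:batch}, the steps $(D,z)$ for these pending clauses form a sweep from that leaf. Perform it by Lemma~\ref{lem:execute}. At each other leaf, apply Phase 1 recursively.

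Along a path, $\rho$ and $\Gamma$ only grow, so no clause becomes pending. Each opening at least halves the number of pending clauses in the first formula that has any. Thus $\lambda+1$ openings suffice for each formula, and a path contains at most $R$ openings. In particular, $2W$ unopened auxiliary clauses are always available.

\emph{Phase 2: refuting.}
Let $\rho$ be a state with no pending clause. Open $x_1\lor\dots\lor x_m$. For $1\leq i\leq m+1$, let $\rho_i$ extend $\rho$ by $x_1=\dots=x_{i-1}=0$. The leaves are
\[
\sigma_{m+1}=\rho_{m+1}\qquad\text{and}\qquad\sigma_i=\rho_i[x_i\gets1]\quad(1\leq i\leq m).
\]
They are visited in the order $\sigma_{m+1},\sigma_m,\dots,\sigma_1$. We ensure that each has value $0$ when it is reached. This is true of $\sigma_{m+1}$.

Suppose that $\sigma_{i+1}$ has value $0$, where $1\leq i\leq m$. The formula $G_i|\rho_i$ contains the main clauses. By Lemma~\ref{lem:basic}(b), it meets the other hypotheses of Proposition~\ref{prop:few}, with width $W$. Let $T$ be the resulting concatenation of $2^r$ sweeps.

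Every clause of $G_i$ not satisfied by $\rho_i$ is covered, because nothing was pending at $\rho$. By Lemma~\ref{lem:basic}(a), the list $T\lor\overline{\rho_i}$ derives $\overline{\rho_i}$ from $\Gamma$.

The list $T$ is over exactly those variables that lie outside $U$ and are unassigned by $\sigma_{i+1}$. Match its $2^r$ sweeps, in order, with the assignments of $U$ in lexicographic order. By Lemma~\ref{lem:basic}(c), each sweep with $\overline{\rho_i}$ added is a sweep from the corresponding extension of $\sigma_{i+1}$. Branching on $U$ shows that $T\lor\overline{\rho_i}$ is a single sweep from $\sigma_{i+1}$.

Perform this sweep by Lemma~\ref{lem:execute}. Now $\Gamma$ covers $\overline{\rho_i}$, so $\sigma_i$ has value $0$. At the last leaf $\sigma_1$, stop. This completes the call at $\rho$.

\emph{Size.}
The recursion of Phase 1 has depth at most $R$ and degree at most $k$, so it has at most $2k^R$ nodes. Each node opens one clause and performs at most $k$ sweeps of at most $2^{200k^2\lambda}$ steps. By Lemma~\ref{lem:execute}, the run has size
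\[
O\bigl(k^{R+1}\,n\,2^{200k^2\lambda}\bigr)\leq nL^{k^{O(1)}} .
\]
Increasing $a$ if necessary gives the theorem.
\end{proof}

\subsection{Bounded Width}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use only the variables that occur in $F$, so that $n\leq kL$.

We first note that a run on $F|\rho$ can be copied by a call at $\rho$ in a run on $F$. The copy makes the same branchings. Where the original stops with $D$, the copy stops with a clause of its own $\Gamma$ contained in $D\lor\overline\rho$. Such a clause exists when $D\in F|\rho$. When the original stores a resolvent $D$, the copy either stores a subset of $D\lor\overline\rho$, or one of its two premises lacks the pivot and is already such a subset. So the required clauses always exist.

We now use the maximal disjoint family argument from the sunflower lemma \cite{er}. Let $\tau=\lceil k^a(k+\log L)\rceil$. At a state $\rho$, the formula $F|\rho$ has at most $L$ clauses and is refuted by at most $L$ steps. If it contains the empty clause, stop. Otherwise choose a maximal family of disjoint clauses in it.
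\begin{itemize}
\item If the family has at least $\tau$ members, copy the run that Theorem~\ref{thm:disjoint} gives for $F|\rho$, with $w=k$.
\item Otherwise, branch on all the variables of the family, of which there are at most $k\tau$, and repeat the procedure at each leaf.
\end{itemize}
In the second case, every clause of $F|\rho$ contains one of these variables, by maximality. The width therefore drops by at least one. An unsatisfiable formula of width $0$ contains the empty clause, so the second case occurs at most $k$ times on a path. The size of the run is
\[
O\bigl(2^{k^2\tau}\,kL\cdot L^{k^a}\bigr)\leq L^{k^{O(1)}} .
\]

Every choice in the construction is made by enumerating assignments already counted in these bounds, counting occurrences, testing inclusions, or selecting disjoint clauses greedily. The running time is therefore polynomial in the size bound.
\end{proof}

\section{Consequences for Clause Learning Without Restarts}\label{app:systems}

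We recall the definitions of \cite{bhj}. The \emph{w-resolution} rule on $x$ infers $(D_0\setminus\{x\})\cup(D_1\setminus\{\neg x\})$ from $D_0$ and $D_1$, whether or not $x$ occurs in them. A \emph{regWRTL} refutation of $F$ is an ordered binary tree of such inferences with the empty clause at its root. No variable is a pivot twice on a path. Each leaf is a clause of $F$ or a \emph{lemma}, meaning a clause that appears earlier in the post-order.

In \emph{regWRTI}, each lemma must be the root of an earlier \emph{input} subtree. This is a subtree that uses only ordinary resolution and in which every inference has a leaf as a premise.

\emph{Pool resolution} \cite{vg,hbpv} differs from regWRTL by using the \emph{degenerate} rule. This rule gives the resolvent if the pivot occurs in both premises, and otherwise gives a premise in which the pivot does not occur.

\begin{proof}[Proof of Corollary~\ref{cor:systems}]
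Given a resolution refutation of size $L$, discard the input clauses that it does not use and apply Theorem~\ref{thm:main}. Label each call of the run with the clause it returns. The root is labeled with the empty clause, and every inference is a w-resolution. No pivot is repeated on a path, since the algorithm branches only on unassigned variables.

Each leaf is an input clause or a clause stored earlier. A stored clause is the ordinary resolvent of two leaves, so it is the root of an input subtree. The run is therefore a regWRTI refutation, and also a regWRTL refutation.

For pool resolution, keep the tree and its leaves, and recompute the internal labels with the degenerate rule. Every label is still falsified by its state, so the root is still empty. The stored clauses are unchanged, so all lemmas remain available.

Conversely, resolution simulates all three systems, by replacing lemmas with pointers and removing weakenings \cite[Proposition~2.3]{bhj}. The size $L^{k^c}$ is polynomial for fixed $k$ and quasi-polynomial for $k=(\log L)^{O(1)}$.
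\end{proof}

Buss, Hoffmann and Johannsen \cite[Section~5]{bhj} prove that regWRTI is polynomially simulated by DLL-L-UP, their backtracking algorithm with clause learning by unit propagation, when it is allowed to keep branching after a conflict is available. By Corollary~\ref{cor:systems}, that algorithm polynomially simulates resolution on $k$-CNF formulas for every fixed $k$, with no restarts and no preprocessing.

\end{document}
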